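# Provable Speech Attribute Control without Asymmetric Priors: A Rate–Distortion Law for Diffuse Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder that reconstructs speech from a speaker-independent code need not preserve what was said. The existing guarantee for this objective requires finitely many content values with pairwise distinct probabilities. We prove guarantees for every content distribution $P$ of finite variance, from a different premise: the attribute is *diffuse*. This means that its effect is $\sigma$-sub-Gaussian in every direction, although it may be large in total.

The governing quantity is Shannon's distortion $D_P(\tau)$ at water level $\tau^2$. Suppose that the generator is injective, the attribute is nonatomic and independent of the content, and encoders may be randomized. Among zero-loss autoencoders with $\sigma$-diffuse decoders, the worst mean-square content error lies between $2D_P(\sigma)$ and $8(1-\sigma/\tau)^{-2}D_P(\tau)$, for every $\tau>\sigma$.

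For Lipschitz models with high-dimensional Gaussian speaker embeddings, the upper bound extends to imperfect training, and a small codebook can replace the independence penalty. For Lipschitz generators with diffuse speaker variation, minimizing the spread of the outputs removes the assumption on the decoder. This gives a dimension-free guarantee for optimal-transport conversion between two random speakers. All errors are averages over speakers.

## 1 Introduction

Voice conversion should change the speaker of an utterance and leave its content intact. Parallel recordings are scarce, so many systems train a conditional autoencoder whose code is independent of the speaker. Both requirements can hold while conversion fails, because the encoder may relabel the content differently for each speaker.

Svirsky, Lindenbaum and Shaham (2025) exclude such relabelings by assuming $M$ content values with distinct probabilities. Their error bound contains the factor $p_{\max}/\Delta_p$, where $\Delta_p$ is the smallest gap between two probabilities. This factor always exceeds $M-1$, and one tie makes it infinite. The argument cannot reach continuous content, since every nonatomic law has many symmetries. Yet their system also works with a continuous code, and it barely changes when the independence penalty is removed.

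We study another feature of their system: the speaker is described by a high-dimensional embedding. A Lipschitz function of a normalized Gaussian embedding in $\mathbb R^k$ fluctuates by $O(k^{-1/2})$ in any one direction. The total fluctuation can still be of order one, and can still scramble the content. We determine the content distributions for which it can.

- **A two-sided law.** For zero-loss autoencoders with diffuse decoders, the content error is bounded by $D_P$ (Theorem 1). Under the conditions in the abstract, a matching lower bound holds for every prior (Theorem 2).
- **Imperfect training.** For Lipschitz models with concentrated embeddings, the bound tolerates reconstruction error and leakage of the attribute into the code (Theorem 3 and Corollary 1).
- **Unrestricted decoders.** If the generator is Lipschitz and is the sum of a strongly convex gradient and a diffuse term, a spread objective selects an accurate converter (Theorem 4). If the gradient term is a translation, two speakers with unpaired finite corpora suffice (Theorem 5).

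Formally, the content $S\in\mathbb S\subseteq\mathbb R^n$ has law $P$ with finite second moment. The attribute is $C$, and the observed feature vector is $X=f(S,C)$, where $f(\cdot,c)$ is injective for every $c$. Given a fresh independent attribute $C'\sim P_C$, the task is to produce $f(S,C')$. Independence of $S$ and $C$ is assumed only where stated. All spaces are standard Borel, all maps are measurable, and logarithms are natural.

## 2 Related Work

One line of work analyzes conditional autoencoders. Qian et al. (2019) prove an asymptotic distributional statement for a tuned bottleneck. Shaham et al. (2022) recover the hidden component up to an entropy-preserving transformation. Svirsky et al. (2025) obtain correct conversion from an asymmetric prior, and Simai, Ravfogel and Shaham (2026) use the same condition for concept steering. Our results need no asymmetry. In exchange they restrict how the attribute acts.

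A second line addresses the measure-preserving ambiguities of nonlinear latent models. Remedies include several matched conditional distributions (Shrestha and Fu, 2024), differential independence (Timilsina et al., 2026), and generic asymmetry of a metric measure space (Syrota et al., 2026). Monotone mechanisms also identify counterfactuals (Nasr-Esfahany et al., 2023; Ribeiro et al., 2025). These works give conditions under which the ambiguity disappears. We measure the ambiguity that remains for an arbitrary prior.

Optimal transport converts voices well in practice (Asadulaev et al., 2024; Lobashev et al., 2025). The objective of Section 5 is the Wasserstein barycenter problem, which Tabak and Trigila (2018) proposed for removing covariates. Recovery under random convex-gradient warps with identity mean is known (Zemel and Panaretos, 2019), and is the case $\sigma_0=0$ of Theorem 4. Planted matching theory treats independent noise on each point (Kunisky and Niles-Weed, 2022; Schwengber and Oliveira, 2024). Here one random speaker deforms all points together, and the deformation need not be a gradient.

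Several of our tools are borrowed.

- Bounding a sub-Gaussian bias by mutual information follows Russo and Zou (2016) and Xu and Raginsky (2017).
- Combining Lipschitz models with concentration follows Bubeck and Sellke (2021).
- Lemma 2 is a form of the classical rate–distortion optimality conditions (Csiszár, 1974).

Liu (2025) and van Handel (2025) control sub-Gaussian processes at an index with a prescribed law, which in general involves all scales. The closest single-scale results we know are the local denoising bounds of Mourtada, Vaškevičius and Zhivotovskiy (2023), which lose a constant factor in the noise level. Our main tool, the exchange inequality of Lemma 1, loses no such factor.

## 3 General Framework

An autoencoder consists of a code $\hat S$ and a decoder $d$. The encoder producing $\hat S$ may be randomized and may look at $C$, which adds nothing when $f$ is jointly injective. The autoencoder has **zero loss** if
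$$d(\hat S,C)=X\ \text{ a.s.}\qquad\text{and}\qquad \hat S\perp C .$$
Its conversion error is
$$\epsilon_{\rm conv}=\mathbb E|d(\hat S,C')-f(S,C')|^2 .$$

Write $\|U\|=(\mathbb E|U|^2)^{1/2}$ and $V(U\mid W)=\|U-\mathbb E[U\mid W]\|^2$. At zero loss, $(\hat S,C')$ has the law of $(\hat S,C)$. Hence $d(\hat S,C')=f(S',C')$ for a unique $S'$, and $S,S'$ are conditionally i.i.d. given $\hat S$. The content error is
$$\epsilon_{\rm cont}=\|S-S'\|^2=2V(S\mid\hat S). \tag{1}$$
If every $f(\cdot,c)$ is $L$-Lipschitz, then $\epsilon_{\rm conv}\le L^2\epsilon_{\rm cont}$.

A random vector $Y$ is **$\sigma$-sub-Gaussian** if $\mathbb E e^{\langle\theta,Y-\mathbb EY\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. It is $\sigma$-sub-Gaussian given $W$ if almost all of its conditional laws are.

For $\tau>0$, consider Shannon's problem
$$\min_Z\ \|S-Z\|^2+2\tau^2 I(S;Z) \tag{2}$$
over random vectors $Z\in\mathbb R^n$ coupled with $S$. A minimizer exists, because minimizing sequences are tight and both terms are weakly lower semicontinuous. We call it an *optimal channel at level $\tau$*. Let $D_P(\tau)$ be the supremum of $\|S-Z\|^2$ over the minimizers.

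**Proposition 1 (Values of the Distortion).**

1. If $\mathrm{Cov}(S)$ has eigenvalues $\lambda_j$, then $D_P(\tau)\le\sum_j\min(\lambda_j,\tau^2)$, with equality for Gaussian $P$.
2. If a $K$-point quantizer has mean-square error $r^2$, then $D_P(\tau)\le r^2+2\tau^2\log K$.
3. If $P$ is supported on $M$ points at mutual distances at least $\gamma\ge\sqrt8\,\tau$, then $D_P(\tau)\le M\gamma^2e^{-\gamma^2/8\tau^2}$.
4. Let $P$ be uniform on $M$ orthonormal vectors, and let $M\to\infty$ with $a=2\tau^2\log M$ fixed. Then $D_P(\tau)\to0$ if $a<1$, and $D_P(\tau)\to1$ if $a>1$.

The proof is in Appendix B.

## 4 Theoretical Analysis

### 4.1 Conversion at Zero Loss

**Assumption 1 (Content Probe).** There is a map $g$ from feature space to $\mathbb R^n$ such that $\mathbb E[g(X)\mid S]=S$ and $g(X)$ is $\sigma_0$-sub-Gaussian given $S$.

The learner does not need to know $g$. There are two main examples.

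- *Exact probe.* If $f$ is jointly injective, take $g(f(s,c))=s$ and $\sigma_0=0$.
- *Average voice.* If $S\perp C$ and content is represented by its average rendering, so that $\mathbb Ef(s,C)=s$, take $g$ to be the identity. Then $\sigma_0$ measures speaker variation in a single direction.

**Assumption 2 (Diffuse Decoder).** For every code value $\hat s$, the vector $g(d(\hat s,C))$ is $\sigma$-sub-Gaussian.

If $C\sim N(0,I_k/k)$ and $c\mapsto g(d(\hat s,c))$ is $L$-Lipschitz, Gaussian concentration gives $\sigma=L/\sqrt k$. No regularity is required of the encoder, or of the decoder as a function of the code.

**Theorem 1 (Conversion for Every Prior).** Under Assumptions 1 and 2, for every $\tau>\sigma+2\sigma_0$, a zero-loss autoencoder satisfies
$$\epsilon_{\rm cont}\le \frac{8\,D_P(\tau)}{\big(1-(\sigma+2\sigma_0)/\tau\big)^2}.$$

For the exact probe, adding up coordinate variances would give $2n\sigma^2$, which can exceed the variance of the content when $n$ is large. Theorem 1 has no dimension factor, and it does not assume $S\perp C$. The next result shows that $D_P$ is the right quantity for each individual prior.

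**Theorem 2 (Matching Lower Bound).** Let $f$ be jointly injective with exact probe $g$, let $S\perp C$, and let $P_C$ be nonatomic. Let $\mathcal E_P(\sigma)$ be the supremum of $\epsilon_{\rm cont}$ over zero-loss autoencoders satisfying Assumption 2. Then, for all $\tau>\sigma>0$,
$$2D_P(\sigma)\ \le\ \mathcal E_P(\sigma)\ \le\ \frac{8\,D_P(\tau)}{(1-\sigma/\tau)^2}.$$
If $P$ is nonatomic, the supremum over deterministic encoders is at least $2D_P(\sigma')$ for every $0<\sigma'<\sigma$.

The proofs are in Appendices C and D. Since $\tau/\sigma$ may be any constant greater than one, the theorem locates thresholds exactly.

For example, take $M$ equiprobable one-hot content symbols, so that $\Delta_p=0$. Hold $2\sigma^2\log M$ fixed as $M\to\infty$. If this value is below one, the worst-case error tends to zero. If it is above one, the worst-case error tends to $2$, the error of a random guess.

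### 4.2 Conversion under Imperfect Training

**Assumption 3 (Concentration and Smoothness).** The attribute lies in $\mathbb R^k$, and every real 1-Lipschitz function of $C$ is $\kappa$-sub-Gaussian. The generator is $L_f$-Lipschitz in each argument, the probe is $L_g$-Lipschitz on feature space, and the decoder is $L_d$-Lipschitz in $c$. All four constants are positive.

We measure the two population losses by
$$\epsilon=\|X-d(\hat S,C)\|^2,\qquad \delta=\mathbb E\,W_2^2(P_{C\mid\hat S},P_C),$$
where $W_2$ is the quadratic Wasserstein distance.

**Theorem 3 (Robust Conversion).** Under Assumptions 1 and 3, with $\tau=2\kappa L_gL_d+4\sigma_0$,
$$\sqrt{\epsilon_{\rm conv}}\le 6L_f\sqrt{D_P(\tau)}+(1+3L_fL_g)\big(\sqrt\epsilon+L_d\sqrt\delta\big)+L_f\sqrt\delta .$$

**Corollary 1 (Conversion without an Independence Penalty).** Let $C\sim N(0,I_k/k)$ be independent of $S$, and let $\mathbb Ef(s,C)=s$. Suppose that $f$ is $L$-Lipschitz in each argument and $d$ is $L$-Lipschitz in $c$, with $L\ge1$. Then
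$$\sqrt{\epsilon_{\rm conv}}\le 6L\sqrt{D_P(6L/\sqrt k)}+4L\sqrt\epsilon+5L^2\sqrt{2I(\hat S;C)/k}.$$
Suppose further that $\hat S$ takes at most $K$ values, and that some $K$-point quantizer $q:\mathbb S\to\mathbb S$ has mean-square error $r^2$. If the autoencoder reconstructs at least as well as $f(q(S),C)$ does, then
$$\sqrt{\epsilon_{\rm conv}}\le L^2\Big(10\,r+58\sqrt{(\log K)/k}\Big).$$

Appendix E contains both proofs. In this model, leakage of $o(k)$ nats is harmless. When $\log K\ll k$, minimizing reconstruction error alone therefore converts almost as accurately as the content can be quantized, up to a factor depending on $L$. This is a possible mechanism for the ablation result of Svirsky et al. (2025).

## 5 Practical Instantiation of the Framework

### 5.1 Training Objective

Section 4 constrains the learned decoder. We now place all assumptions on the data and add one term to the objective. Among zero-loss autoencoders, minimize the **spread**
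$$\Omega=\|d(\hat S,C)-d(\hat S,C')\|^2 .$$
Evaluating it needs no parallel data.

**Assumption 4 (Monotone and Diffuse Speaker Effects).** The features lie in $\mathbb R^n$, and $f(s,c)=\nabla\phi_c(s)+\xi(s,c)$. For some $0<\alpha\le1\le L$:

1. Each $\phi_c$ is $\alpha$-strongly convex on $\mathbb R^n$, with $\mathbb E|\nabla\phi_C(0)|^2<\infty$ and $\mathbb E\nabla\phi_C(y)=y$ for all $y$.
2. For each $s\in\mathbb S$, the vector $\xi(s,C)$ is centered and $\sigma_0$-sub-Gaussian.
3. For each $c$, the maps $\nabla\phi_c$, $\xi(\cdot,c)$ and $f(\cdot,c)$ are $L$-Lipschitz.

The gradient term allows strong, low-dimensional effects such as offsets and positive-definite scalings. The term $\xi$ may be nonlinear and nonmonotone. Its mean square can be as large as $n\sigma_0^2$, which may far exceed the variance of the content.

**Theorem 4 (Minimal Spread).** Let Assumption 4 hold and let $S\perp C$. If a zero-loss autoencoder has spread within $\eta$ of the infimum, then for every positive $\tau\ge16\sigma_0L/\alpha$,
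$$\epsilon_{\rm conv}\le \frac{280L^6}{\alpha^2}D_P(\tau)+\frac{4L^2}{\alpha}\eta .$$

### 5.2 Finitely Many Speakers and Unpaired Corpora

Draw $N\ge2$ independent speakers $C_1,\dots,C_N$ from $P_C$. Speaker $i$ provides a corpus with distribution $\mu_i=f(\cdot,C_i)_\#P_i$. The content laws $P_i$ on $\mathbb S$ may be random, may be empirical measures, and may depend on the speakers. For any fixed reference law $P$ on $\mathbb S$ with finite second moment, put
$$\omega=\frac1N\sum_i\mathbb E\,W_2^2(P_i,P).$$

Zero loss now means exact reconstruction of every corpus from a code whose law is the same for all speakers. Then $d(\hat S,i)=f(T_i,C_i)$ with $T_i\sim P_i$. The spread is the average over $i\ne j$ of $\mathbb E_{\hat S}|d(\hat S,i)-d(\hat S,j)|^2$.

**Theorem 5 (Two Speakers Suffice).** Let Assumption 4 hold with $\nabla\phi_c(s)=s+b(c)$. If a zero-loss autoencoder for the corpora has spread within $\eta$ of the infimum, then for every positive $\tau\ge16\sigma_0L$,
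$$\frac1{N(N-1)}\sum_{i\ne j}\mathbb E|d(\hat S,j)-f(T_i,C_j)|^2\le1120L^6\big(D_P(\tau)+\omega\big)+16L^2\eta .$$
The expectation includes the draw of the speakers and corpora.

Appendix F proves both theorems. For $N=2$, the minimizer is quadratic optimal transport between the corpora. For finite corpora of equal size this is an assignment problem, solvable in polynomial time.

The term $D_P$ cannot be removed by a better method. Let every $P_i=P$ be uniform on a product of $m$ unit circles in the complex plane. Let $C$ be uniform on $\{\pm1\}^m$, and set $f(s,c)_j=s_j(1+\mathrm i\sigma_0c_j)$ with $0<\sigma_0\le1$. All speakers have the same feature distribution, so the corpora reveal nothing about the target speaker's signs. Any method that sees only the corpora and the source utterance has error at least $m\sigma_0^2$. Theorem 5 and Proposition 1 give $O(m\sigma_0^2)$.

## 6 Conclusion

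For diffuse attributes, the accuracy that reconstruction and independence can guarantee is set by the rate–distortion curve of the content. This holds for discrete, continuous and symmetric priors alike, with a matching lower bound for each prior in the setting of Theorem 2. Under the stated smoothness conditions, the same quantity bounds the error of small-codebook autoencoders and of optimal-transport conversion.

## A Additional Lemmas

Let $Z$ be an optimal channel at level $\tau$. Then $I(S;Z)<\infty$. Also $Z=\mathbb E[S\mid Z]$, since otherwise replacing $Z$ by this conditional mean would lower the distortion without raising the information.

**Lemma 1 (Exchange Inequality).** Suppose that $Z$ is conditionally independent of $(W,Y)$ given $S$. Then
$$2\tau^2I(S;Z\mid W)\le V(Z\mid W). \tag{3}$$
If $Y$ is centered and $\sigma$-sub-Gaussian given $W$, then
$$\|\mathbb E[Y\mid W,Z]\|\le\frac\sigma\tau\sqrt{V(Z\mid W)},\qquad |\mathbb E\langle Z,Y\rangle|\le\frac\sigma\tau V(Z\mid W). \tag{4}$$

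*Proof.* We build a competitor in (2). Draw $W^*$ from the law of $W$ given $Z$, conditionally independently of $S$. Set $Z^*=\mathbb E[Z\mid W^*]$. The pair $(Z,W^*)$ has the law of $(Z,W)$, and $\mathbb E[S-Z\mid Z,W^*]=0$. Therefore
$$\|S-Z^*\|^2=\|S-Z\|^2+V(Z\mid W).$$
Data processing, the chain rule and the identity $I(Z;S,W)=I(Z;S)$ give
$$I(S;Z^*)\le I(Z;W^*)=I(Z;W)=I(S;Z)-I(S;Z\mid W).$$
Minimality of $Z$ now yields (3).

If $\nu$ is a centered $\sigma$-sub-Gaussian law and $\nu'$ has mean $m$, the Donsker–Varadhan inequality gives
$$\langle\theta,m\rangle\le \mathrm{KL}(\nu'\|\nu)+\sigma^2|\theta|^2/2\quad\text{for all }\theta .$$
Thus $|m|^2\le2\sigma^2\mathrm{KL}(\nu'\|\nu)$. Apply this to the laws of $Y$ given $(W,Z)$ and given $W$, and average:
$$\|\mathbb E[Y\mid W,Z]\|^2\le2\sigma^2I(Y;Z\mid W)\le2\sigma^2I(S;Z\mid W).$$
With (3), this is the first bound in (4). The second follows by Cauchy–Schwarz from
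$$\mathbb E\langle Z,Y\rangle=\mathbb E\big\langle Z-\mathbb E[Z\mid W],\ \mathbb E[Y\mid W,Z]\big\rangle.\qquad\square$$

**Lemma 2 (Sub-Gaussian Posteriors).** The content $S$ is $\tau$-sub-Gaussian given $Z$.

*Proof.* Fix $\theta$ and $R\ge1$. Define
$$u=\min(e^{\langle\theta,S-Z\rangle},R),\qquad a=\mathbb E[u\mid Z],\qquad h=u/a,$$
$$m=\mathbb E[h(S-Z)\mid Z],\qquad \ell=\mathbb E[h\log h\mid Z].$$
Let $A\subseteq\{a\ge1/R\}$ be a $Z$-measurable event, so that $h\le R^2$ on $A$. For small $t>0$, let $B$ be Bernoulli with $\Pr(B=1\mid S,Z)=th1_A$. Set $Z_t=Z+Bm$. Then
$$\|S-Z_t\|^2=\|S-Z\|^2-t\,\mathbb E[1_A|m|^2].$$

The divergence of $\mathrm{Ber}(th)$ from $\mathrm{Ber}(t)$ is $th\log h+t(1-h)+O(t^2)$, uniformly on $A$. Hence
$$I(S;Z_t)\le I(S;Z)+I(S;B\mid Z)=I(S;Z)+t\,\mathbb E[1_A\ell]+O(t^2).$$
Use minimality and let $t\to0$. Since $A$ was arbitrary, $|m|^2\le2\tau^2\ell$ almost surely on $\{a\ge1/R\}$. On this event,
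$$\log a=\mathbb E[h\log u\mid Z]-\ell\le\langle\theta,m\rangle-\frac{|m|^2}{2\tau^2}\le\frac{\tau^2|\theta|^2}2 .$$
On its complement, $\log a\le0$. Let $R\to\infty$ through the integers for each rational $\theta$, and extend to all $\theta$ by Fatou's lemma. $\square$

## B Proof of Proposition 1

**Part 1.** The matrix $\mathbb E\,\mathrm{Cov}(S\mid Z)$ is dominated by $\mathrm{Cov}(S)$, and by $\tau^2I$ because of Lemma 2. Take its trace in an eigenbasis of $\mathrm{Cov}(S)$. The Gaussian equality is reverse water-filling (Cover and Thomas, 2006, Theorem 10.3.3).

**Part 2.** Use the quantizer as a competitor in (2).

**Part 3.** Let $\nu$ be the law of $S$ given $Z=z$. Lemma 2 with $\theta=(s-z)/\tau^2$ gives
$$\nu(s)\le e^{-|s-z|^2/2\tau^2}. \tag{5}$$
Let $s_*$ be a support point nearest to $z$. Then $|s-z|\ge|s-s_*|/2$, so the variance of $\nu$ is at most
$$\sum_{s\ne s_*}|s-s_*|^2e^{-|s-s_*|^2/8\tau^2}.$$
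The claim follows because $xe^{-x/8\tau^2}$ decreases for $x\ge8\tau^2$.

**Part 4.** In the coordinates of the $M$ vectors, $z$ is the posterior probability vector.

Suppose $a<1$. By (5), $z_j\le M^{-(1-z_j)^2/a}$. Fix $t\in(0,1/2)$ with $(1-t)^2>a$. The entries at most $t$ have total mass at most $M^{1-(1-t)^2/a}=o(1)$. For large $M$, no entry lies in $(t,1-t]$. So one entry is $1-o(1)$, uniformly in $z$, and the distortion tends to zero.

Suppose $a>1$. The distortion is $1-\|Z\|^2$. Fano's inequality and $\max_jz_j\ge|z|^2$ give $I(S;Z)\ge\|Z\|^2\log M-\log2$. The value of (2) is therefore at least $1+(a-1)\|Z\|^2-o(1)$. The competitor $Z=0$ has value $1$, so $\|Z\|\to0$. $\square$

## C Proof of Theorem 1

We prove a stable version, which Theorem 3 will also use.

**Lemma 3.** Let Assumption 1 hold. Let $W$ and $Y$ be jointly distributed with $(S,X)$, with $Y$ being $\sigma$-sub-Gaussian given $W$ and $\|g(X)-Y\|\le\beta$. If $\rho=(\sigma+2\sigma_0)/\tau<1$, then
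$$\sqrt{V(S\mid W)}\le\frac{2\sqrt{D_P(\tau)}+\beta}{1-\rho}.$$

*Proof.* Draw $S'$ from the law of $S$ given $W$, conditionally independently of $(S,X,Y)$. Pass $S$ and $S'$ through the same optimal channel, with fresh independent randomness, to obtain $Z$ and $Z'$. Put
$$r=\|S-Z\|,\qquad\zeta=Z-\mathbb E[Z\mid W],\qquad U=\|\zeta\|,\qquad\xi=g(X)-S .$$

Applying (4) to $Y-\mathbb E[Y\mid W]$ gives $\mathbb E\langle\zeta,Y\rangle\le(\sigma/\tau)U^2$. Hence
$$\mathbb E\langle\zeta,g(X)\rangle\le(\sigma/\tau)U^2+\beta U. \tag{6}$$

Next, $\mathbb E\langle Z,\xi\rangle=0$ and $\mathbb E[Z'\mid W,\xi]=\mathbb E[Z\mid W]$. It follows that $\mathbb E\langle\zeta,\xi\rangle=-\mathbb E\langle Z',\xi\rangle$. Apply (4) to the channel $(S',Z')$, with conditioning variable $S$ and sub-Gaussian vector $\xi$:
$$|\mathbb E\langle\zeta,\xi\rangle|\le(\sigma_0/\tau)V(Z'\mid S).$$
The variables $Z,Z'$ are conditionally independent given $S$, and conditionally i.i.d. given $W$. Therefore
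$$V(Z'\mid S)=V(Z'\mid S,Z)\le\|Z'-Z\|^2=2U^2 .$$

Together with (6), this gives $\mathbb E\langle\zeta,S\rangle\le\rho U^2+\beta U$. On the other hand,
$$\mathbb E\langle\zeta,S\rangle=U^2+\mathbb E\langle\zeta,S-Z\rangle\ge U^2-rU .$$
Thus $U\le(r+\beta)/(1-\rho)$. Finally, $\sqrt{V(S\mid W)}\le U+r$ and $r^2\le D_P(\tau)$. $\square$

At zero loss, $g(X)=g(d(\hat S,C))$ and $C\perp\hat S$. By Assumption 2, $g(X)$ is $\sigma$-sub-Gaussian given $\hat S$. Theorem 1 follows from (1) and Lemma 3 with $W=\hat S$, $Y=g(X)$ and $\beta=0$. $\square$

## D Proof of Theorem 2

The upper bound is Theorem 1 with $\sigma_0=0$.

**Step 1: randomized encoders.** Let $Z$ be an optimal channel at level $\sigma$, with posteriors $\nu_z$. By Lemma 2, after a change on a null set, every $\nu_z$ is $\sigma$-sub-Gaussian. Choose a measurable $q$ such that $q(z,\cdot)$ pushes the uniform law on $\mathbb R/\mathbb Z$ to $\nu_z$. We can then realize $S=q(Z,U)$ with $U$ uniform and independent of $Z$. Since $P_C$ is nonatomic, there is a map $\psi$ with $\psi(C)$ uniform on $\mathbb R/\mathbb Z$.

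The encoder reads $(S,C)$ from $X$ and samples $(Z,U)$ from its conditional law given $S$. Define
$$\hat S=(Z,\,U-\psi(C)),\qquad d((z,u),c)=f\big(q(z,u+\psi(c)),\,c\big).$$
Reconstruction is exact. Since $S\perp C$, the variables $Z,U,C$ are independent, so $\hat S\perp C$.

For a fixed code $(z,u)$, the decoded content has law $\nu_z$. Thus Assumption 2 holds, and (1) gives $\epsilon_{\rm cont}=2\|S-Z\|^2$. Take the supremum over optimal channels.

**Step 2: deterministic encoders.** Let $P$ be nonatomic, and let $Z$ be optimal at level $\sigma'<\sigma$. Fix $0<t\le(\sigma-\sigma')/2$. Partition $\mathbb R^n$ into countably many cells of diameter at most $t$, and let $J$ index the cell containing $Z$. Writing $S=(S-Z)+Z$, Lemma 2 and Hoeffding's lemma show that $S$ is $(\sigma'+t)$-sub-Gaussian given $J$.

By nonatomicity, there is a partition $(A_j)$ of $\mathbb S$ with
$$P(A_j\cap B)=\Pr(J=j,\ S\in B)\quad\text{for every cell }B .$$
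Discard the null pieces. The law $P(\cdot\mid A_j)$ and the law of $S$ given $J=j$ assign equal mass to every cell, so they can be coupled within distance $t$.

The difference in this coupling is $t$-sub-Gaussian by Hoeffding's lemma. Sub-Gaussian parameters are subadditive by Hölder's inequality, so $P(\cdot\mid A_j)$ is $\sigma$-sub-Gaussian. By the triangle inequality, the square root of the average variance of these laws is at least
$$\sqrt{V(S\mid J)}-t\ge\|S-Z\|-t .$$

Repeat Step 1 with these pieces in place of the $\nu_z$. Each is nonatomic, so $q(j,\cdot)$ can be chosen bijective modulo null sets. Then $(j,U)$ is a function of $S$, and the encoder is deterministic. Let $t\to0$ and take the supremum over $Z$. $\square$

## E Proofs of Theorem 3 and Corollary 1

**Step 1: the code localizes the content.** Conditionally on $\hat S$, couple $C$ optimally with $\tilde C\sim P_C$. Then $\tilde C\perp\hat S$ and $\|C-\tilde C\|^2=\delta$. The vector $Y=g(d(\hat S,\tilde C))$ is $\kappa L_gL_d$-sub-Gaussian given $\hat S$, and
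$$\|g(X)-Y\|\le\beta:=L_g(\sqrt\epsilon+L_d\sqrt\delta).$$
Lemma 3 with $\rho=1/2$ gives $\sqrt{2V(S\mid\hat S)}\le6\sqrt{D_P(\tau)}+3\beta$.

**Step 2: comparison with a real utterance.** Given $\hat S$, let $(S'',C'',C')$ be an independent copy of $(S,C,\tilde C)$. Then $C'\sim P_C$ is independent of $(S,C,\hat S)$, as the definition of $\epsilon_{\rm conv}$ requires. Apply the triangle inequality along the chain
$$d(\hat S,C'),\quad d(\hat S,C''),\quad f(S'',C''),\quad f(S'',C'),\quad f(S,C').$$
This gives
$$\sqrt{\epsilon_{\rm conv}}\le L_d\sqrt\delta+\sqrt\epsilon+L_f\sqrt\delta+L_f\sqrt{2V(S\mid\hat S)},$$
and Step 1 completes the proof of Theorem 3.

**Step 3: the corollary.** Take $g$ to be the identity. Gaussian concentration gives $\kappa=k^{-1/2}$ and $\sigma_0=L/\sqrt k$, so $\tau=6L/\sqrt k$. Talagrand's (1996) inequality states that
$$W_2^2\big(Q,N(0,I_k/k)\big)\le\tfrac2k\,\mathrm{KL}\big(Q\,\|\,N(0,I_k/k)\big).$$
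Hence $\delta\le2I(\hat S;C)/k$, which gives the first bound. For the second, substitute $I(\hat S;C)\le\log K$, $\epsilon\le L^2r^2$ and Proposition 1(2), and note that $6\sqrt{72}+5\sqrt2<58$. $\square$

## F Proofs of Theorems 4 and 5

The following lemma bounds what a speaker-dependent matching can gain by aligning with diffuse variation.

**Lemma 4.** Let $C,C'$ be i.i.d. Suppose that $S$ and $S'$ both have law $P$, and that each is separately independent of $(C,C')$. Let $\xi$ satisfy parts 2 and 3 of Assumption 4. Let $h(s,c)$ be $L$-Lipschitz in $s$, with $\|h(S,C)\|<\infty$. Put $\Delta=\|S-S'\|$. For $0<\alpha\le1\le L$ and positive $\tau\ge16\sigma_0L/\alpha$,
$$4\,\big|\mathbb E\langle\xi(S,C),h(S',C')\rangle\big|\le\frac{3\alpha}4\Delta^2+\frac{70L^4}\alpha D_P(\tau).$$

*Proof.* Generate $Z,Z'$ from $S,S'$ by the same optimal channel with fresh independent randomness, and let $r=\|S-Z\|$. Define
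$$\bar\xi(z,c)=\mathbb E[\xi(S,c)\mid Z=z],\qquad \bar h(z,c)=\mathbb E[h(S,c)\mid Z=z].$$
By Jensen's inequality, $\bar\xi(z,C)$ is centered and $\sigma_0$-sub-Gaussian. An $L$-Lipschitz map multiplies variance by at most $L^2$. Therefore $\|\xi(S,C)-\bar\xi(Z,C)\|\le Lr$. The same bound holds for $h$, and with $C'$ or $(S',Z')$ substituted.

We claim that $\mathbb E\langle\xi(S,C),h(S',C')\rangle=B_1+B_2+B_3$, where
$$\begin{aligned}
B_1&=\mathbb E\langle\xi(S,C)-\bar\xi(Z,C),\ h(S',C')-h(S,C')\rangle,\\
B_2&=\mathbb E\langle\bar\xi(Z,C)-\xi(S',C),\ h(S',C')-\bar h(Z',C')\rangle,\\
B_3&=\mathbb E\langle\bar\xi(Z,C),\ \bar h(Z',C')-\bar h(Z,C')\rangle .
\end{aligned}$$
Indeed, $C$ is independent of $(S,Z,C')$, and also of $(S',Z',C')$. So the terms containing $h(S,C')$, $\xi(S',C)$ or $\bar h(Z,C')$ vanish on integrating over $C$. The remaining terms telescope.

Cauchy–Schwarz gives $|B_1|\le L^2r\Delta$ and $|B_2|\le L^2r(\Delta+r)$.

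For $B_3$, apply Lemma 1 to the channel $(S',Z')$ with $W=(Z,C')$ and $Y=\bar\xi(Z,C)$. We have $\sqrt{V(Z'\mid W)}\le\|Z'-Z\|\le\Delta+2r$. The second factor in $B_3$ is a function of $(W,Z')$ with norm at most $L(\Delta+2r)$. By (4),
$$|B_3|\le\frac{\sigma_0L}\tau(\Delta+2r)^2\le\frac\alpha{16}(2\Delta^2+8r^2).$$
Adding the three bounds,
$$4|B_1+B_2+B_3|\le8L^2r\Delta+4L^2r^2+\frac\alpha2\Delta^2+2\alpha r^2 .$$
Finish with $8L^2r\Delta\le\alpha\Delta^2/4+64L^4r^2/\alpha$. $\square$

*Proof of Theorem 4.* Let $Y=\mathbb E[X\mid\hat S]$. Then $Y\perp C$ and $\Omega=2\|X-Y\|^2$. The true autoencoder, with code $S$ and decoder $f$, has zero loss and spread $\Omega_*=2\|X-S\|^2$. So $\Omega-\Omega_*\le\eta$.

Normalize $\phi_c(0)=0$, so that $\mathbb E\phi_C(y)=|y|^2/2$. Strong convexity gives
$$\langle Y-S,\nabla\phi_C(S)\rangle\le\phi_C(Y)-\phi_C(S)-\tfrac\alpha2|Y-S|^2 .$$
Each of $Y$ and $S$ is independent of $C$. Taking expectations therefore yields
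$$2\,\mathbb E\langle Y-S,\nabla\phi_C(S)\rangle\le\|Y\|^2-\|S\|^2-\alpha\|Y-S\|^2 .$$
Expand the squares in $\Omega-\Omega_*$ and use $\mathbb E\langle S,\xi(S,C)\rangle=0$:
$$\Omega-\Omega_*\ge2\alpha\|Y-S\|^2-4\,\mathbb E\langle\xi(S,C),Y\rangle .$$

Let $S'$ be the converted content. By (1), $\Delta^2=\epsilon_{\rm cont}\le2\|Y-S\|^2$. Since $\mathbb E[f(S',C')\mid\hat S,S,C]=Y$, we may replace $Y$ by $f(S',C')$ in the last inner product.

The pair $(S',C')$ has the law of $(S,C)$. It is a function of $(\hat S,C')$, so it is independent of $C$. Hence $S'\perp(C,C')$, and Lemma 4 applies with $h=f$. It gives
$$\eta\ge\frac\alpha4\Delta^2-\frac{70L^4}\alpha D_P(\tau).$$
The theorem follows from $\epsilon_{\rm conv}\le L^2\Delta^2$. $\square$

*Proof of Theorem 5.* We may assume $\omega<\infty$.

**Step 1: a competitor.** Let $\mathcal F$ be generated by the speakers, the corpora and the trained model. Conditionally on $\mathcal F$, attach to each $T_i$ a variable $S_i\sim P$ by an optimal coupling. Then each $S_i$ is independent of $\mathcal F$. Put $w_i=\|T_i-S_i\|$, so that the average of $w_i^2$ is $\omega$.

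Draw $S\sim P$ independently of $\mathcal F$, and attach variables $T_i^*\sim P_i$ to it by the same couplings. The tuple $(f(T_i^*,C_i))_{i\le N}$ is the code of a zero-loss autoencoder: the encoder samples the other coordinates given the observed one, and the decoder selects a coordinate.

Let $G_{ij}$ be the expected spread of the trained model on the pair $(i,j)$, minus that of this competitor. The average of $G_{ij}$ over $i\ne j$ is at most $\eta$.

**Step 2: expanding the difference.** Write $h_i(s)=s+\xi(s,C_i)$, which is $L$-Lipschitz, and set
$$e_i=h_i(T_i)-h_i(S_i),\qquad e_i^*=h_i(T_i^*)-h_i(S).$$
Both have norm at most $Lw_i$. Given $\mathcal F$, the pairs $(S_i,e_i)$ and $(S,e_i^*)$ have the same law. The two autoencoders have the same output marginals, so the offsets $b(C_i)$ and the squared terms cancel:
$$G_{ij}=2\,\mathbb E\langle h_i(S)+e_i^*,h_j(S)+e_j^*\rangle-2\,\mathbb E\langle h_i(S_i)+e_i,h_j(S_j)+e_j\rangle .$$

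Put $\Delta=\|S_i-S_j\|$ and $w=w_i+w_j$. Since $\mathbb E\langle h_i(S),h_j(S)\rangle=\|S\|^2$, the terms containing no $e$ or $e^*$ sum to
$$\Delta^2-2\,\mathbb E\langle\xi(S_i,C_i),h_j(S_j)\rangle-2\,\mathbb E\langle\xi(S_j,C_j),S_i\rangle .$$
Two applications of Lemma 4 with $\alpha=1$ bound this below by $\Delta^2/4-70L^4D_P(\tau)$.

Equality of the conditional laws gives $\mathbb E\langle h_i(S),e_j^*\rangle=\mathbb E\langle h_i(S_j),e_j\rangle$. The terms with one error factor therefore sum to
$$2\,\mathbb E\langle h_i(S_j)-h_i(S_i),e_j\rangle+2\,\mathbb E\langle h_j(S_i)-h_j(S_j),e_i\rangle\ge-2L^2\Delta w .$$
The terms with two error factors sum to at least $-4L^2w_iw_j\ge-L^2w^2$. Using $2L^2\Delta w\le\Delta^2/8+8L^4w^2$, we obtain
$$G_{ij}\ge\Delta^2/8-70L^4D_P(\tau)-9L^4w^2 .$$

**Step 3: averaging.** The conversion error for the pair $(i,j)$ is at most
$$L^2\|T_i-T_j\|^2\le2L^2(\Delta^2+w^2)\le16L^2G_{ij}+1120L^6D_P(\tau)+146L^6w^2 .$$
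The average of $w^2$ over pairs is at most $4\omega$, which proves the theorem. $\square$

## G Limitations

- **Attributes.** The bounds are informative when the diffuse part of the attribute effect is small in each direction. They say little about one strong, nonmonotone binary attribute, which an asymmetry assumption can handle.
- **Sharpness.** Theorem 2 concerns the exact probe and the full class of diffuse decoders. The decoders it constructs need not be Lipschitz, and the Lipschitz subclass may do better for particular priors. The constants in Theorems 3–5 are not optimized.
- **Generalization.** The losses in Theorems 1–4 are taken over the speaker population, including unseen speakers. Theorem 5 concerns only the observed speakers and corpora.
- **Empirical scope.** We ran no experiments and have not measured these constants on speech systems. For a decoder that reads several frames, $K$ in Corollary 1 counts the code sequences in its receptive field.
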